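# TrimPair: Learning Deep Networks on Any Input Distribution from Graded Pairwise Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

Under cryptographic assumptions, a partition computed by a deep network is hard to learn from binary pairwise constraints, and even from class labels. We show that graded pairs can remove this obstacle. Suppose each random pair receives one noisy grade, possibly a single bit, whose mean is a weighted sum of the pair's similarities in the layers of an unknown network. The weights are unknown, and no unit or layer is observed separately. We introduce *TrimPair*, which learns the network's representation up to a rotation, over any bounded input distribution. For networks of ReLU units and prototype heads with depth $L$, size parameter $M$ and generic biases, it takes time $M^{O(L\log M)}$. This is quasi-polynomial up to polylogarithmic depth. For Boolean circuits of arbitrary depth, it takes polynomial time. Polynomially many binary constraints then suffice to extract the partition of any head. The proof shows that moment tests of logarithmic degree bound the error of each layer linearly in the error of earlier layers.

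## 1 Introduction

Deep constrained clustering trains a network from judgments about pairs of instances. Existing guarantees describe the global minimizers of pairwise losses (Nguyen et al., 2023), but do not provide an efficient way to reach them. For binary supervision, no general efficient method should be expected. Binary constraints can be computed from class labels, and learning deep networks from labels is hard even for Gaussian inputs and randomly perturbed parameters (Daniely et al., 2023).

Graded DualPair (GDP; Anonymous, 2026) suggests a different route. It separates learning a graded relation from forming a partition, and its hierarchical version writes the grade as a weighted sum of levelwise relations. Such a grade carries information about intermediate levels that a final label omits. The recovery theorem for GDP-Hier, however, assumes that an accurate and decisive fit has already been found.

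We ask whether the grade makes an accurate fit *computable*, even when each level is built from earlier ones. Three difficulties arise. All levels are added into one noisy number. Inner products determine a representation only up to rotation, so units cannot be fitted individually. Finally, errors in one layer act as noise in the next.

Our contributions are: (i) an algorithm that learns deep networks of ReLU units and prototype heads from graded pairs, in quasi-polynomial time up to polylogarithmic depth (Theorem 5.5); (ii) a polynomial-time guarantee for Boolean circuits of every depth (Theorem 5.7); and (iii) recovery of explicit partitions, with a computational separation between graded and binary supervision (Corollary 5.8 and Proposition 5.9).

## 2 Related work

**Pairwise supervision.** Hsu et al. (2019) train multiclass classifiers from binary pairs. Bao et al. (2022) relate pairwise and pointwise risk for two classes, and Nguyen et al. (2023) prove identifiability and generalization for minimizers of a nonconvex loss. Grades formed by adding shared features go back to Shepard & Arabie (1979), and layerwise similarities are used in distillation (Tung & Mori, 2019). We know of no earlier efficient algorithm for learning deep networks from such grades on arbitrary inputs.

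**Supervision of intermediate computations.** Circuits and hierarchical models become learnable when intermediate values are supplied as separate labels (Rivest & Sloan, 1994; Malach, 2024; Daniely, 2026). Boix-Adserà (2024) extracts decision trees from an accessible network that linearly represents their intermediate features. Our faithfulness condition is of the same kind, but the representation is hidden. Networks with one hidden layer and a full-rank vector output can be recovered in polynomial time for Gaussian or symmetric inputs (Bakshi et al., 2019; Ge et al., 2019). Those methods recover weights. We recover the function, for arbitrary inputs and growing depth.

**Techniques.** Using one endpoint as a noisy label for the other comes from co-training (Blum & Mitchell, 1998). Our update is a rotation-invariant form of low-degree multicalibration (Gopalan et al., 2022). Trimming is the outlier removal of Blum et al. (1998) and Dunagan & Vempala (2004), applied to quadratic features. Logarithmic-degree polynomials control signs in Beigel et al. (1995) and Klivans & Servedio (2008), and Lemma 5.2 plays a similar role here. The main new step is the linear error recursion in Proposition 5.4.

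## 3 Problem formulation

**Layered networks.** Let $\mathcal D$ be any distribution on the unit ball of $\mathbb R^d$. A network has $L$ layers and units $F=(F_1,\dots,F_N)$. A *score* in layer $\ell$ is a function $t(x)=\langle w,(1,x,F^{<\ell}(x))\rangle$, where $F^{<\ell}$ lists the units of earlier layers. Each layer contains gates of two kinds.

- A *ReLU* contributes the unit $\max(t,0)$ for a score $t$.
- A *prototype head* partitions the inputs into at least two clusters and contributes their indicators. Each two clusters have a score that is nonnegative on one and nonpositive on the other.

Threshold gates and argmax layers are prototype heads. Different heads need not be nested.

**Graded supervision.** The learner receives independent triples $(x,y,g)$. The inputs $x,y\sim\mathcal D$ are independent, $g\in[0,1]$, and

$$\mathbb E[g\mid x,y]=r(x,y)=\langle V(x),V(y)\rangle, \tag{1}$$

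where $V$ is an unknown map into the unit ball of $\mathbb R^M$. The learner knows only $L$ and an integer $M\ge d,N,L$ for which the following conditions hold.

- **(C1) Bounded weights.** Every score has $\|w\|\le M$, and $V=T(1,x,F)$ for a linear map $T$ with $\|T\|\le M$.
- **(C2) Faithfulness.** Every unit satisfies $F_j=\langle\alpha_j,(1,x,V)\rangle$ with $\|\alpha_j\|\le M$.
- **(C3) Few near-ties.** Every score satisfies $\Pr(|t(x)|\le s)\le Ms$ for all $s>0$.

Condition (C3) holds if all scores have magnitude at least $1/M$. It also holds, for any fixed $\mathcal D$, after a small random perturbation of the biases (Proposition 5.6).

**Composite relations.** The main example is

$$r(x,y)=\sum_{\ell=1}^L\Delta_\ell\,\langle F^{(\ell)}(x),F^{(\ell)}(y)\rangle, \tag{2}$$

where $F^{(\ell)}$ lists the units of layer $\ell$, the weights $\Delta_\ell\in[1/M,1]$ are unknown, and $r(x,x)\le1$. The map $V=(\sqrt{\Delta_\ell}F^{(\ell)})_\ell$ is faithful. With one head per layer and nested partitions, Eq. (2) is the hierarchy grade of GDP. More generally, an annotator may choose a head at random and report whether the pair agrees on it, without saying which head was used.

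Enlarging $M$ preserves the conditions, so we assume that it exceeds a suitable absolute constant. All implicit constants are absolute. Running times count real arithmetic operations, with matrix decompositions at their usual polynomial cost.

## 4 TrimPair

TrimPair maintains a Local representation $z$ with values in the unit ball of $\mathbb R^M$, starting from $z=0$. Its parameters are a degree $D$ and a tolerance $\tau$. Each round builds features from $z$ and uses them to test and improve $z$. Every estimate uses fresh samples, with accuracies specified in Appendix B.

### 4.1 Trimmed features

Let $\phi(x)=\frac13(1,x,z(x))^{\otimes2}$ and $I=M^5$, and let $R_0$ be the whole input space. For $i=1,\dots,I$, compute an estimate $\tilde\Sigma_{i-1}$ of

$$\Sigma_{i-1}=\mathbb E[\mathbf 1_{R_{i-1}}\phi\phi^\top]+\tau^2\mathrm{Id},$$

and set

$$\psi_i=(M^9\tilde\Sigma_{i-1})^{-1/2}\phi,\qquad R_i=\{x\in R_{i-1}:\|\psi_i(x)\|\le1\}. \tag{3}$$

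Whitening magnifies quadratic relations that almost hold, and trimming removes the few points that violate them badly. The features for the round are

$$\Phi=(I+1)^{-1/2}\big(z,\ \mathbf 1_{R_1}\psi_1^{\otimes D},\dots,\mathbf 1_{R_I}\psi_I^{\otimes D}\big),\qquad\|\Phi\|\le1. \tag{4}$$

### 4.2 Local relation learning

Independence of the endpoints gives

$$C:=\mathbb E[g\,\Phi(x)\Phi(y)^\top]=WW^\top,\qquad W=\mathbb E[\Phi V^\top]. \tag{5}$$

Estimate $C$, take the nearest positive semidefinite matrix of rank at most $M$ in Frobenius norm, and factor it as $\tilde W\tilde W^\top$ with $M$ columns. Multiply $\tilde W$ on the right by an orthogonal matrix that maximizes the trace of its first $M\times M$ block.

Let $\Gamma$ be $\tilde W$ minus an estimate of $\mathbb E[\Phi z^\top]$. Stop if

$$\|\Gamma\|_F\le\rho:=\frac{\tau}{2\sqrt{I+1}\,(2M^5)^D}.$$

Otherwise, with $\mathrm{Proj}$ denoting projection onto the unit ball, update

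$$z\leftarrow\mathrm{Proj}(z+\Gamma^\top\Phi). \tag{6}$$

### 4.3 Global partition formation

A composite grade need not determine the desired partition. On four points, a grade of $1/3$ between distinct points arises both from the three balanced bipartitions and from a hierarchy consisting of a root and four singletons. We therefore specify a target head through additional binary constraints.

Fit these constraints by projected stochastic gradient descent on the squared loss, using

$$\tilde r(x,y)=(1,x,z(x))^\top S\,(1,y,z(y)),\qquad \|S\|_F\le M^3.$$

Draw $M^3$ pivots $y_i\sim\mathcal D$. Assign $x$ to the first pivot with $\tilde r(x,y_i)>1/2$, or arbitrarily if there is none.

## 5 Theoretical analysis

We first describe what holds when TrimPair stops, then pass from one layer to the next, and finally turn to partitions.

**The stopping certificate.** A *quadratic* is a function $P=\langle\pi,\phi\rangle$, considered together with its coefficient vector $\pi$. For a set $R$, write

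$$\mathbb E_Rf=\mathbb E[\mathbf 1_Rf],\qquad\|P\|_R^2=\mathbb E_RP^2+\tau^2\|\pi\|^2.$$

**Lemma 5.1 (Stopping certificate).** *Let $D\ge2$ and $2^{-M^2}\le\tau\le1/2$. With probability at least $0.99$, TrimPair stops after $M^{O(D)}\tau^{-O(1)}$ samples and operations, and the following holds. There are an orthogonal matrix $O$ and a set $R$ of mass at least $1-18/M^2$ such that, with $\hat V=O^\top z$, all quadratics satisfy*

$$|P|\le M^5\|P\|_R\quad\text{on }R, \tag{7}$$

$$\big\|\mathbb E_R[(V-\hat V)P_1\cdots P_j]\big\|\le\tau\prod_{i=1}^j\|P_i\|_R\qquad(0\le j\le D). \tag{8}$$

The proof is in Appendix A.1. From now on we fix such $O$ and $R$.

Call $f=\langle\alpha,(1,x,V)\rangle$ *decodable* if $\|\alpha\|\le M^4$, and put $\hat f=\langle\alpha,(1,x,\hat V)\rangle$. Units are decodable by (C2). Scores become decodable by substituting these expressions for the earlier units. The hatted functions appear only in the analysis.

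**Error propagation through a layer.** Both gate types supply decodable functions with

$$a\ge0,\qquad b\ge0,\qquad ta\ge0,\qquad -tb\ge0. \tag{9}$$

For a ReLU, take $a=\max(t,0)$ and $b=a-t$. For a head, take two cluster indicators and their score. The four expressions in Eq. (9) have product $-(tab)^2$, so they cannot all be positive. The next lemma turns this observation into a moment test.

**Lemma 5.2 (Polynomial localization).** *Let $\nu$ be a measure of mass at most one, and let $|f_1|,|f_2|,|f_3|\le1$. Suppose all three magnitudes are at least $\delta\in(0,1/2]$ on a set of mass at least $\delta$. There are numbers $\xi_i$ with $|\xi_i|\ge\delta^{15}$ and a polynomial $q(f_1,f_2,f_3)$ of degree $O(\log(1/\delta))$, whose absolute coefficients sum to at most one, such that*

$$Z:=\int q^2\,d\nu\ge e^{-O(\log^2(1/\delta))},\qquad\int q^2(f_i/\xi_i-1)^2\,d\nu\le Z/100\quad(i=1,2,3).$$

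**Lemma 5.3 (Overlap bound).** *There is an absolute constant $C_1$ such that the following holds for $D\ge C_1\log M$. Let decodable $a,b,t$ satisfy Eq. (9), with $\mathbb E_R|t-\hat t|^3\le\mu$ for some $\mu\ge\tau$. Let $\Lambda\ge\|\hat a\hat b\|_R$ be positive. Suppose $|\hat a|$, $|\hat t|$ and $|\hat a\hat b|/\Lambda$ are all at least $M^{-20}$ on a subset of $R$ of mass at least $M^{-20}$. Then $\Lambda\le M^{O(\log M)}\mu$.*

Appendices A.2 and A.3 contain the proofs. Trimming is what makes the bound linear in $\mu$. By Eq. (7), the overlap $\hat a\hat b$ remains bounded after division by its own norm, so the degree of the test does not grow as the overlap shrinks.

**Proposition 5.4 (Linear error recursion).** *Assume (C1)–(C3) and $D\ge C_1\log M$. Suppose $\mu\ge\tau$, and every unit before layer $\ell$ satisfies $\mathbb E_R|F_j-\hat F_j|^3\le\mu$. Then every unit in layer $\ell$ satisfies*

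$$\mathbb E_R|F_j-\hat F_j|^3\le M^{O(\log M)}\mu.$$

This is proved in Appendix A.4.

**Recovery at depth.** Iterating the recursion gives the main result.

**Theorem 5.5 (Deep network recovery).** *Assume (C1)–(C3). Run TrimPair with $D=\lceil C_1\log M\rceil$ and $\tau=M^{-C_2L\log M}$, where $C_2$ is a sufficiently large absolute constant. With probability at least $0.99$, it uses $M^{O(L\log M)}$ graded pairs and operations and returns $z$ with*

$$\min_{O\text{ orthogonal}}\mathbb E\|z-OV\|^2\le\frac1M,\qquad\mathbb E\big(\langle z(x),z(y)\rangle-r(x,y)\big)^2\le\frac4M. \tag{10}$$

Appendix A.5 gives the proof. Any smaller error is obtained by enlarging $M$. The score weight matrices need no rank condition, and layers may be wider than the input. The only condition involving the shape of $\mathcal D$ is (C3), which is generic.

**Proposition 5.6 (Generic biases).** *Fix any $\mathcal D$ and any network of ReLUs and argmax heads. Add independent uniform noise from $[-\sigma,\sigma]$ to every bias. With probability at least $0.99$, the resulting network satisfies (C3) for all $M\ge200N^2/\sigma$.*

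See Appendix A.6. For Boolean gates, trimming also corrects errors, and the dependence on depth disappears.

**Theorem 5.7 (Circuits of arbitrary depth).** *Let $\mathcal D$ be any distribution on $\{0,1\}^d/\sqrt d$. Let $F$ list the gates of a Boolean circuit of fan-in two on the input bits, with $N\le M$ gates. Assume Eq. (1), (C2), and $V=T(1,x,F)$ with $\|T\|\le M$. With $D=2$ and $\tau=M^{-C_3}$ for a sufficiently large absolute constant $C_3$, TrimPair attains Eq. (10) with probability at least $0.99$, using $M^{O(1)}$ graded pairs and operations.*

The proof is in Appendix A.7. In particular, it suffices to learn, for each pair, whether one randomly chosen and unidentified gate takes the same value on both inputs.

**Partition recovery and separation.** We regard a Boolean gate as a head with two clusters.

**Corollary 5.8 (Partition recovery).** *Under either theorem, let $c$ be any head of the network. Run the Local stage with $M^{13}$ in place of $M$. Given $M^{O(1)}$ further random pairs with unbiased, $O(1)$-bounded observations of $\mathbf 1[c(x)=c(y)]$, the Global stage recovers $c$ up to relabeling, with error at most $1/M$ and probability at least $0.98$.*

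**Proposition 5.9 (Separation from binary supervision).**

*(i) If pseudorandom functions exist, no polynomial-time algorithm recovers the output partition of every polynomial-size circuit to error $0.1$ from binary constraints or class labels alone, even for uniform inputs.*

*(ii) There are depth-two networks covered by Theorem 5.5 for which recovering the output partition to error $0.1$, using only binary constraints flipped with probability $1/4$, is at least as hard as learning parity with noise.*

Both statements are proved in Appendix A.8. The best known algorithm for noisy parity in dimension $d$ takes time $2^{O(d/\log d)}$ (Blum et al., 2003).

## 6 Conclusion

A grade that retains the relations of intermediate layers changes the computational complexity of constrained clustering. One noisy bit per pair suffices to learn arbitrary Boolean circuits in polynomial time, and ReLU networks of polylogarithmic depth in quasi-polynomial time. This gives a computational reason to learn the relation before forming the partition.

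The results have three limitations. For ReLUs and prototype heads, both time and sample size are quasi-polynomial, and we do not know whether polynomial bounds are possible. The mean grade must be an inner product, so arbitrary monotone recalibration is not covered. Finally, TrimPair returns a predictor of the representation rather than the original weights, and its constants are too large for practical use.

## References

Anonymous. GDP: Relation-preserving constrained clustering from graded pairwise supervision. Submission to ICLR 2027, 2026.

A. Bakshi, R. Jayaram, and D. Woodruff. Learning two layer rectified neural networks in polynomial time. In *COLT*, 2019.

H. Bao, T. Shimada, L. Xu, I. Sato, and M. Sugiyama. Pairwise supervision can provably elicit a decision boundary. In *AISTATS*, 2022.

R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *Journal of Computer and System Sciences*, 1995.

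A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.

A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 2003.

A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. In *COLT*, 1998.

E. Boix-Adserà. Towards a theory of model distillation. arXiv:2403.09053, 2024.

A. Daniely. Deep networks learn deep hierarchical models. arXiv preprint, 2026.

A. Daniely, N. Srebro, and G. Vardi. Computational complexity of learning neural networks: Smoothness and degeneracy. In *NeurIPS*, 2023.

J. Dunagan and S. Vempala. Optimal outlier removal in high-dimensional spaces. *Journal of Computer and System Sciences*, 2004.

R. Ge, R. Kuditipudi, Z. Li, and X. Wang. Learning two-layer neural networks with symmetric inputs. In *ICLR*, 2019.

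O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 1986.

P. Gopalan, M. Kim, M. Singhal, and S. Zhao. Low-degree multicalibration. In *COLT*, 2022.

Y.-C. Hsu, Z. Lv, J. Schlosser, P. Odom, and Z. Kira. Multi-class classification without multi-class labels. In *ICLR*, 2019.

A. Klivans and R. Servedio. Learning intersections of halfspaces with a margin. *Journal of Computer and System Sciences*, 2008.

E. Malach. Auto-regressive next-token predictors are universal learners. In *ICML*, 2024.

T. Nguyen, S. Ibrahim, and X. Fu. Deep clustering with incomplete noisy pairwise annotations: A geometric regularization approach. In *ICML*, 2023.

R. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 1970.

R. Rivest and R. Sloan. A formal model of hierarchical concept learning. *Information and Computation*, 1994.

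S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

R. Shepard and P. Arabie. Additive clustering: Representation of similarities as combinations of discrete overlapping properties. *Psychological Review*, 1979.

F. Tung and G. Mori. Similarity-preserving knowledge distillation. In *ICCV*, 2019.

## A Additional theoretical details

### A.1 Proof of Lemma 5.1

*Proof.* Put $\zeta=\rho^2/(16\sqrt{M(I+1)})$. Assume that the estimates of $\Sigma_i$, $C$ and $\mathbb E[\Phi z^\top]$ have Frobenius errors at most

$$\tau^2/2,\qquad\zeta^2/(2\sqrt{2M}),\qquad\zeta, \tag{11}$$

respectively. Appendix B verifies the probability and cost of this event.

*Trimming.* The dimension of $\phi$ is $p\le9M^2$, and $\frac12\Sigma_i\preceq\tilde\Sigma_i\preceq2\Sigma_i$. By Markov's inequality, step $i$ removes mass at most

$$\mathbb E[\mathbf 1_{R_{i-1}}\|\psi_i\|^2]\le2p/M^9.$$

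The total mass removed is therefore at most $18/M^2$.

The matrices $\Sigma_i$ decrease, and $\det\Sigma_0/\det\Sigma_I\le(1+\tau^{-2})^p<2^I$. Hence some $i$ has $\det\Sigma_i\ge\frac12\det\Sigma_{i-1}$. The eigenvalues of $\Sigma_{i-1}^{-1/2}\Sigma_i\Sigma_{i-1}^{-1/2}$ are at most one and have product at least $1/2$. Thus $\Sigma_{i-1}\preceq2\Sigma_i$.

Take $R=R_i$. Every quadratic can be written as

$$P=\langle\pi',\psi_i\rangle,\qquad\|\pi'\|^2=M^9\pi^\top\tilde\Sigma_{i-1}\pi\le4M^9\|P\|_R^2. \tag{12}$$

This proves Eq. (7).

*Alignment.* Let $C'=\tilde W\tilde W^\top$, and let $\|\cdot\|_*$ denote the nuclear norm. For positive semidefinite matrices, Powers & Størmer (1970) show that $\|C^{1/2}-C'^{1/2}\|_F^2\le\|C-C'\|_*$. Consequently,

$$\min_O\|\tilde W-WO^\top\|_F^2=\operatorname{tr}C+\operatorname{tr}C'-2\|C'^{1/2}C^{1/2}\|_*\le\|C-C'\|_*\le\zeta^2.$$

The last step uses $\operatorname{rank}(C-C')\le2M$ and the fact that $\|C-C'\|_F$ is at most twice the estimation error. For a minimizing $O$,

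$$\big\|\Gamma-\mathbb E[\Phi(OV-z)^\top]\big\|_F\le2\zeta. \tag{13}$$

Let $U(z)=\min_{O'}\mathbb E\|O'V-z\|^2$. The trace of the first block of $WO'^\top$ is $\mathbb E\langle z,O'V\rangle/\sqrt{I+1}$. By the rotation chosen in Section 4.2, $O$ maximizes this trace to within $2\sqrt M\zeta$. Hence

$$\mathbb E\|OV-z\|^2\le U(z)+\rho^2/4.$$

*Progress.* Suppose $\|\Gamma\|_F>\rho$. Projection does not increase the distance to $OV$. Using $\|\Phi\|\le1$ and Eq. (13), the updated representation satisfies

$$U(z^+)\le U(z)+\rho^2/4-\|\Gamma\|_F^2+4\zeta\|\Gamma\|_F\le U(z)-\rho^2/2.$$

Since $U(0)\le1$, there are at most $2/\rho^2$ updates.

*Stopping.* In the last round, Eq. (13) gives $\|\mathbb E[\Phi(OV-z)^\top]\|_F\le2\rho$. Pad $P_1,\dots,P_j$ to length $D$ with the constant quadratic, which has $\|1\|_R\le2$. Contract the block of $\Phi$ belonging to $R$ with the vectors in Eq. (12). The left side of Eq. (8) is then at most $2\rho\sqrt{I+1}(2M^5)^D\prod_i\|P_i\|_R$, as required. □

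### A.2 Proof of Lemma 5.2

*Proof.* Restrict $\nu$ to $\{f_1f_2f_3\ne0\}$. The polynomial constructed below vanishes elsewhere.

*Magnitudes.* Put $\eta=10^{-5}$ and $J=\lceil28\log(1/\delta)/\eta\rceil$. For $\alpha\in\mathbb Z_{\ge0}^3$, define

$$m(\alpha)=\int\prod_if_i^{2\alpha_i}\,d\nu.$$

Then $m(\alpha)\le1$ and $m(J\mathbf 1)\ge\delta^{7J}$. Choose $\alpha$ to maximize $m(\alpha)e^{-\eta\|\alpha-J\mathbf 1\|^2}$. Comparison with $J\mathbf 1$ gives

$$m(\alpha)\ge\delta^{7J},\qquad\|\alpha-J\mathbf 1\|\le J/2.$$

Set $\lambda_i=e^{\eta(\alpha_i-J)}\ge\delta^{15}$ and $h_i=f_i/\lambda_i$. Let $\mathbb E'$ denote expectation under the probability measure proportional to $\prod_if_i^{2\alpha_i}\nu$.

For $\beta\in\{-2,\dots,2\}^3$, comparison with $\alpha+\beta$ gives the upper bound in

$$e^{-\eta\|\beta\|^2}\le\mathbb E'\prod_ih_i^{2\beta_i}\le e^{\eta\|\beta\|^2}. \tag{14}$$

The lower bound follows from the upper bound for $-\beta$ and Cauchy–Schwarz.

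*Signs.* For $\sigma\in\{\pm1\}^3$, let $\omega_\sigma=\prod_i(1+\sigma_ih_i)^2$. Its average over $\sigma$ is $\prod_i(1+h_i^2)\ge1$. The average of $\omega_\sigma(1-\sigma_jh_j)^2$ is

$$(1-h_j^2)^2\prod_{i\ne j}(1+h_i^2).$$

The coefficients of this polynomial sum to zero and have absolute sum $16$. Its monomials have $\|\beta\|^2\le6$. By Eq. (14), its expectation is at most $16(e^{6\eta}-1)<10^{-3}$. Some $\sigma$ therefore satisfies

$$\mathbb E'\Big[\omega_\sigma\Big(1-100\sum_j(1-\sigma_jh_j)^2\Big)\Big]\ge\frac12. \tag{15}$$

Take $\xi_i=\sigma_i\lambda_i$ and

$$q=\prod_if_i^{\alpha_i}\,\frac{1+f_i/\xi_i}{1+1/\lambda_i}.$$

The degree and coefficient bounds are immediate. Equation (15) gives the concentration bounds, together with $Z\ge\frac12\delta^{7J}(2\delta^{-15})^{-6}$. □

### A.3 Proof of Lemma 5.3

*Proof.* The hypotheses imply $\Lambda\le M^{O(1)}$. Put $B=M^{10}$. The quadratics $\hat a/B$, $\hat t/B$ and $\hat a\hat b/(B\Lambda)$ have norm at most $M^{-5}$. By Eq. (7), they are bounded by one on $R$. Define

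$$f_1=\frac{\hat a}{B},\qquad f_2=\frac{\hat a}{B}\cdot\frac{\hat a\hat b}{B\Lambda},\qquad f_3=\frac{\hat t}{B}.$$

Apply Lemma 5.2 to $\mathcal D$ restricted to $R$, with $\delta=M^{-60}$. Choose $C_1$ so that $D\ge4\deg q+3$. With $s=\delta^{15}/4$, consider

$$H_1=f_1,\qquad H_2=f_2,\qquad H_3=(s+f_3)f_1,\qquad H_4=(s-f_3)f_2.$$

*All four tests are almost nonnegative.* Obtain $H_i^*$ from $H_i$ by replacing $f_1$ with $a/B$ and $f_2$ with $\hat a^2b/(B^2\Lambda)$. By Eq. (9), every $H_i^*$ is nonnegative wherever $|t-\hat t|\le sB$. The rest of $R$ has mass at most $\mu/(sB)^3$. Since $|q|\le1$ and $|H_i^*|\le M^{O(1)}/\Lambda$ on $R$,

$$\mathbb E_R[q^2H_i^*]\ge-M^{O(1)}\mu/\Lambda.$$

The difference $q^2(H_i^*-H_i)$ equals $(a-\hat a)/B$ or $(b-\hat b)/\Lambda$, multiplied by a linear combination of products of at most $D$ quadratics. These quadratics have norm at most one, and the absolute coefficients sum to at most two. Equation (8) and $\tau\le\mu$ now give

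$$\mathbb E_R[q^2H_i]\ge-M^{O(1)}\mu/\Lambda\qquad(i=1,\dots,4). \tag{16}$$

*One test is negative.* Under the probability measure $q^2\mathbf 1_R\mathcal D/Z$, each $h_i=f_i/\xi_i$ is within $0.1$ of $1$ in $L^2$. Its mean lies in $[0.9,1.1]$, and the mean of $h_ih_3$ is at least $0.79$. Since $|s/\xi_3|\le1/4$, the mean of $(h_3\pm s/\xi_3)h_i$ exceeds $1/2$.

The four integrals in Eq. (16) are therefore

$$Z\xi_1,\qquad Z\xi_2,\qquad Z\xi_1\xi_3,\qquad-Z\xi_2\xi_3,$$

each multiplied by a number at least $1/2$. The product of the displayed numbers is negative. Hence one integral is at most $-Z\delta^{30}/2\le-M^{-O(\log M)}$. Comparison with Eq. (16) proves the lemma. □

### A.4 Proof of Proposition 5.4

*Proof.* All errors are bounded by $M^{O(1)}$, so we may assume $\mu\le M^{-C}$ for a sufficiently large absolute constant $C$. By (C1), every score in layer $\ell$ satisfies

$$\mathbb E_R|t-\hat t|^3\le M^{O(1)}\mu. \tag{17}$$

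Fix a gate. Let $\Lambda$ be the largest value of $\|\hat a\hat b\|_R$ over its pairs $(a,b)$ from Eq. (9). We first show that

$$\Lambda\le M^{O(\log M)}\mu. \tag{18}$$

*A set with substantial overlap.* Consider a maximizing pair. If $\mathbb E_R(\hat a\hat b)^2\le\Lambda^2/2$, the definition of the norm gives $\Lambda\le M^{O(1)}\tau$, proving Eq. (18). Otherwise, Eq. (7) implies that $|\hat a\hat b|\ge\Lambda/2$ on a subset of $R$ of mass at least $M^{-10}/4$.

Delete the points where some score of the gate has $|t|\le2M^{-14}$ or $|t-\hat t|\ge M^{-14}$. There are at most $M^2$ scores. By (C3) and Eq. (17), a set $A$ of mass at least $M^{-10}/8$ remains. On $A$, every score of the gate has $|\hat t|\ge M^{-14}$.

*ReLU overlap.* Since $\hat t=\hat a-\hat b$, one of $|\hat a|,|\hat b|$ is at least $M^{-14}/2$ on half the mass of $A$. Replace $(a,b,t)$ by $(b,a,-t)$ if necessary. Lemma 5.3 gives Eq. (18).

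*Head overlap.* Let $F_k$ range over the head's indicators, and put $e_k=F_k-\hat F_k$ and $u=\sum_k\hat F_k$. Since $1-u=\sum_ke_k$, Eq. (8) gives $\mathbb E_R(1-u)^2\le M^{O(1)}\tau$. Equation (7) then gives $u\ge1/2$ on $R$.

At each point of $A$, some $\hat F_k$ is thus at least $1/(2M)$. All hatted units have magnitude at most $2M$, so both members of the maximizing pair have magnitude at least $\Lambda/(4M)$. One of them has an index $k'\ne k$, and

$$|\hat F_k\hat F_{k'}|\ge\Lambda/(8M^2).$$

A fixed choice of $(k,k')$ works on at least a $1/(2M)$ fraction of $A$. Lemma 5.3 applied to this pair gives Eq. (18).

*Head error.* Using $F_k^2=F_k$ and $\sum_kF_k=1$, we obtain the identity

$$\sum_ke_k^2=\sum_{k\ne k'}\hat F_k\hat F_{k'}+\sum_ke_k(1-2\hat F_k+u).$$

By Eq. (8), its integral over $R$ is at most $M^2\Lambda+M^{O(1)}\tau$. Since $|e_k|\le2M$, Eq. (18) gives the claimed cubic bound.

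*ReLU error.* Put $e=t-\hat t$. Where $b=0$, we have $\hat b=\hat a-a+e$. Multiplying $|\hat b|\le a+|\hat a|+|e|$ by $\hat b^2$ and using $|e|\hat b^2\le\frac13|e|^3+\frac23|\hat b|^3$ gives

$$|\hat b|^3\le3a\hat b^2+3|\hat a|\hat b^2+|e|^3.$$

At these points, $a-\hat a=e-\hat b$. Where $a=0$, the same argument with the roles exchanged bounds $|\hat a|^3=|a-\hat a|^3$. In both cases,

$$|a-\hat a|^3\le12\Big(a\hat b^2+b\hat a^2+|\hat a\hat b|(|\hat a|+|\hat b|)+|e|^3\Big).$$

By Eq. (8),

$$\mathbb E_R[a\hat b^2+b\hat a^2]\le\mathbb E_R[\hat a\hat b(\hat a+\hat b)]+M^{O(1)}\tau.$$

Since $\mathbb E_R|\hat a\hat b|\le\Lambda$, we conclude that $\mathbb E_R|a-\hat a|^3\le M^{O(1)}(\Lambda+\mu)$. Equation (18) completes the proof. □

### A.5 Proof of Theorem 5.5

*Proof.* For large $M$, the chosen tolerance is in the range of Lemma 5.1, which gives the stated cost. Start Proposition 5.4 with $\mu=\tau$, for which the hypothesis on the first layer is vacuous. After $L$ applications, every unit satisfies

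$$\mathbb E_R|F_j-\hat F_j|^3\le\mu_L:=M^{O(L\log M)}\tau.$$

Let $V'=T(1,x,\hat F)$. Each coordinate of $V'-\hat V$ is a quadratic of norm $M^{O(1)}$. Hölder's inequality and Eq. (8) give

$$\begin{aligned}\mathbb E_R\|V-\hat V\|^2&=\mathbb E_R\langle V-\hat V,V-V'\rangle+\mathbb E_R\langle V-\hat V,V'-\hat V\rangle\\&\le M^{O(1)}(\mu_L^{1/3}+\tau).\end{aligned} \tag{19}$$

For large $C_2$, this is at most $1/(2M)$. The complement of $R$ contributes at most $72/M^2$, proving the first bound in Eq. (10). The second follows from

$$|\langle z(x),z(y)\rangle-r(x,y)|\le\|V(x)-\hat V(x)\|+\|V(y)-\hat V(y)\|.\qquad\square$$

### A.6 Proof of Proposition 5.6

*Proof.* The one-dimensional Hardy–Littlewood maximal inequality states that, for any real random variable $X$, the set

$$\{\theta:\Pr(|X+\theta|\le s)>Ms\text{ for some }s>0\}$$

has length at most $4/M$.

The relevant scores are ReLU preactivations and differences of two logits within a head. Each contains a bias from its own layer with coefficient $\pm1$, and its other terms do not depend on that bias. Condition on all other biases. The probability that this score violates (C3) is at most $2/(M\sigma)$. A union bound over at most $N^2$ scores finishes the proof. □

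### A.7 Proof of Theorem 5.7

*Proof.* We show that a moderate error is automatically small, and that small input errors give a moderate output error.

*Correction.* Suppose a gate has $|e|\le1/4$ on $R$, where $e=F_j-u$ and $u=\hat F_j$. Checking $F_j=0$ and $F_j=1$ gives

$$e\,u(1-u)(2u-1)\ge\tfrac38e^2,\qquad\tfrac34|e|\le|u(1-u)|\le\tfrac54|e|.$$

The first inequality and Eq. (8), with two quadratics, yield $\mathbb E_Re^2\le M^{O(1)}\tau$. Apply Eq. (7) to $u(1-u)$ and use the second inequality. We obtain

$$|e|\le\eta:=M^{c}\sqrt\tau\quad\text{on }R,$$

where $c$ is an absolute constant independent of the gate.

*Induction.* Suppose both inputs $F',F''$ of gate $j$ have error at most $\eta$ on $R$. Input bits are linear in $x$ and have no error. Write $F_j=G(F',F'')$ with $G$ multilinear, and define the quadratic

$$P=G(\hat F',\hat F'')-\hat F_j.$$

For $\eta\le1/4$, the error $e=F_j-\hat F_j$ satisfies $|e-P|\le7\eta$ on $R$. Hence

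$$\mathbb E_RP^2=\mathbb E_R[eP]+\mathbb E_R[(P-e)P]\le M^{O(1)}(\tau+\eta).$$

For large $C_3$, Eq. (7) gives $|e|\le7\eta+M^{O(1)}\sqrt\eta\le1/4$ on $R$. Correction restores the bound $|e|\le\eta$.

Thus every gate has error at most $\eta$ on $R$, regardless of depth. Equation (19), with $\mu_L=\eta^3$, and the remainder of Appendix A.5 give Eq. (10). Lemma 5.1 gives the polynomial cost. □

### A.8 Proofs of Corollary 5.8 and Proposition 5.9

*Proof of Corollary 5.8.* The target relation is $\sum_kF_k(x)F_k(y)$, summed over the head. Its hatted version has the form in Section 4.3 with $\|S\|_F\le M^3$, and has mean squared error at most $12M^6/M^{13}$.

For a convex $G$-Lipschitz loss on a ball of radius $B$, averaged projected stochastic gradient descent has expected excess risk at most $BG/\sqrt m$ after $m$ samples (Shalev-Shwartz & Ben-David, 2014, Chapter 14). Here $B,G\le M^{O(1)}$. Polynomially many constraints therefore give expected mean squared error at most $M^{-6}$.

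If the cluster of $x$ contains a pivot and all comparisons with $x$ are correct, then $x$ is assigned to the first pivot in its own cluster. The expected mass of the remaining points is at most

$$M/M^3+4M^3M^{-6}\le2/M^2.$$

Markov's inequality completes the proof. □

*Proof of Proposition 5.9.* Part (i) is the standard consequence of pseudorandomness (Goldreich et al., 1986). Let the circuit compute a one-bit pseudorandom function. Oracle access simulates both labels and binary constraints. A partition with error $0.1$ predicts agreement on a fresh pair with probability at least $0.8$. For a random function, the probability is at most $1/2+o(1)$. A successful learner would distinguish the two cases.

For part (ii), take uniform input bits, and let $h$ count the ones in a hidden subset of coordinates. The first head partitions inputs by $h$, using the score $k+\frac12-h$ for clusters $k<k'$. The second head computes parity with the score $\sum_k(-1)^kF_k$. All scores have magnitude at least $1/2$, so the composite grade with equal weights satisfies (C1)–(C3) with $M=O(d)$.

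Given a noisy parity example with input $v$, draw uniform bits $x$ and set $y=x\oplus v$. The endpoints are independent. The complement of the noisy label is exactly a flipped binary constraint for the second head. An accurate partition then predicts parity on fresh inputs by the same construction. □

## B Algorithm and complexity analysis

**Algorithm.** Start with $z=0$. In each round, construct Eqs. (3) and (4), estimate and factor Eq. (5), and either stop or apply Eq. (6). Allow at most $2/\rho^2+1$ rounds. The output is the list of whitening and update matrices, from which $z$ can be evaluated at any new input.

**Sample complexity.** Each round makes $I+2$ estimates. Conditional on the past, each averages independent matrices of Frobenius norm at most one, apart from the known term $\tau^2\mathrm{Id}$. With $m$ samples, its error exceeds $\varepsilon$ with probability at most $1/(m\varepsilon^2)$. A union bound shows that $(M/\rho)^{O(1)}$ samples ensure Eq. (11) in every round with probability at least $0.99$.

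**Running time.** The feature dimension is $M^{O(D)}$. Evaluating $z$ after $k$ updates requires one pass through those updates and costs $kM^{O(D)}$ operations. All remaining steps are linear algebra in the feature dimension. Since $1/\rho=M^{O(D)}/\tau$, the total cost is $M^{O(D)}\tau^{-O(1)}$.
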